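\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Port-Hamiltonian Representations of Positive Real Descriptor Systems without Controllability or Observability Assumptions}
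\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chu and Mehrmann proved that a completely controllable, completely observable, positive real descriptor system is port-Hamiltonian if and only if its feedthrough matrix satisfies $D+D^T\geq0$. We remove the controllability and observability assumptions. For every real, regular, positive real descriptor system we give explicit necessary and sufficient conditions for being port-Hamiltonian, both when the matrix $Q$ in the representation must be nonsingular and when it may be singular. None of the conditions can be omitted. One of them is a second sign condition at infinity, which cannot be detected from $D$, from the transfer function, or even from the set of solutions. For nonsingular $Q$ we also describe all Hamiltonians, decide when a port-Hamiltonian realization can be reached by redistributing the feedthrough without removing states, and extend the criterion to square singular pencils.
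\end{abstract}

{\bf AMS} 93B15, 93B17, 34A09, 15A22, 15A39

\section{Introduction}\label{S1}
This paper determines which positive real descriptor systems are port-Hamiltonian. We begin with the definitions. A linear time-invariant \emph{descriptor system} is given by
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
where $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$. We also write $(E,A,B,C,D)$ for it. The system is \emph{regular} if $\det(sE-A)\not\equiv0$. Its resolvent, transfer function and Popov function are then
\[
\cR(s)=(sE-A)^{-1},\qquad \cT(s)=C\cR(s)B+D,\qquad \Phi(s)=\cT(s)+\cT(-s)^T .
\]
We write $\C_+$ and $\C_-$ for the open right and left half planes. The notation $M\geq0$ ($M>0$) always means that $M$ is Hermitian and positive semidefinite (definite). Poles of rational functions are counted after cancellation, and blocks of partitioned matrices may be void.

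\begin{definition}
A real rational square matrix $\cT$ is \emph{positive real} if it has no pole in $\C_+$ and $\cT(s)+\cT(s)^H\geq0$ there. A system \eqref{sys} is positive real if it is regular and its transfer function is positive real.
\end{definition}

\begin{definition}\label{def:ph}
System \eqref{sys} is \emph{port-Hamiltonian (pH)} if there are real matrices $Q$, $J=-J^T$, $R$, $G$, $P$, $S=S^T$, $N=-N^T$, with $Q\in\R^{n\times n}$, such that
\[
\mat{A&B\\C&D}=\mat{(J-R)Q&G-P\\(G+P)^TQ&S+N},\qquad E^TQ\geq0,\qquad \mat{Q^TRQ&Q^TP\\P^TQ&S}\geq0 .
\]
The \emph{Hamiltonian} of this representation is $\frac12x^TE^TQx$.
\end{definition}

This is the definition used in \cite{CGH,CM}. Regular pH systems are positive real, and the converse fails. The first of the following questions was posed by Chu and Mehrmann \cite{CM}. The second is a version of their realization problem in which all states are kept.

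\medskip
\textbf{Problem 1.} Find conditions on a positive real system \eqref{sys} that are necessary and sufficient for it to be pH.

\textbf{Problem 2.} Decide when a positive real system \eqref{sys} can be made pH with nonsingular $Q$ by moving terms between the feedthrough and the algebraic part, leaving $E$, $A$ and $\cT$ unchanged.
\medskip

The main theorem of \cite{CM} solves Problem~1 for completely controllable and completely observable systems, where the answer is $D+D^T\geq0$. It sharpens a sufficient condition due to Freund and Jarre \cite{FJ}. For general regular systems, Cherifi, Gernandt and Hinsen \cite{CGH} showed that being pH amounts to the existence of a solution of a matrix inequality with a constraint on its kernel. This leaves open when such a solution exists. More is known for $E=I$. Hughes \cite{Hug}, extending work of Pandolfi \cite{Pan} and others, characterized the existence of semidefinite solutions of the inequality without minimality assumptions. Beattie, Mehrmann and Xu \cite{BMX} characterized the existence of definite solutions by means of Riccati inequalities and invariant subspaces. The theory in \cite{Hug} also covers passivity of general linear behaviors, but Example~\ref{ex:sign} below shows that being pH is not a property of the behavior. The recent study \cite{BPV} of robust pH descriptor forms assumes minimality.

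We solve Problem~1 for all regular systems, with no assumption on controllability, observability, the index, or the ranks of $D+D^T$ and $\Phi$. Section~\ref{S2} collects the tools. Section~\ref{S3} contains the main result, Theorem~\ref{main}, and derives the theorem of \cite{CM} from it. Problem~2 is solved in Section~\ref{S4}. Section~\ref{S5} removes the regularity assumption for representations with nonsingular $Q$, and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}
We will refer to the rank conditions
\begin{align}
\rank\mat{E&B}&=\rank\mat{E^T&C^T}=n,\label{hinf}\\
\rank\mat{\lambda E-A&B}&=\rank\mat{\lambda E^T-A^T&C^T}=n.\label{hfin}
\end{align}
The system is \emph{completely controllable and completely observable} if \eqref{hinf} holds and \eqref{hfin} holds for all $\lambda\in\C$.

For $Q\in\R^{n\times n}$ the Kalman--Yakubovich--Popov (KYP) matrix is
\[
\cW(Q)=\mat{-A^TQ-Q^TA&C^T-Q^TB\\C-B^TQ&D+D^T}.
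\]
For a real column vector $z=(x,u)$ we have
\begin{equation}\label{form}
z^T\cW(Q)z=2u^T(Cx+Du)-2(Qx)^T(Ax+Bu).
\end{equation}
We call $Q$ a \emph{KYP solution} if $\cW(Q)\geq0$ and $E^TQ=Q^TE\geq0$. A vector on which a semidefinite form vanishes lies in its kernel. Hence every KYP solution satisfies
\begin{align}
(D+D^T)u=0\ &\Longrightarrow\ Q^TBu=C^Tu,\label{Fu}\\
x^TQ^TAx=0\ &\Longrightarrow\ A^TQx=-Q^TAx,\quad B^TQx=Cx.\label{Fx}
\end{align}
If the system is regular and $E^TQ$ is symmetric, then $A\cR(s)B+B=sE\cR(s)B$ gives
\begin{equation}\label{popov}
\Phi(s)=\mat{\cR(-s)B\\I}^T\cW(Q)\mat{\cR(s)B\\I}.
\end{equation}
For nonsingular $U,V$, the KYP solutions of the \emph{equivalent} system $(UEV,UAV,UB,CV,D)$ are the matrices $U^{-T}QV$. All properties considered in this paper are invariant under such changes of coordinates.

We use the following known results.

\begin{theorem}[{\cite[Propositions 2.1 and 3.3]{CGH}}]\label{cgh}
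System \eqref{sys} is pH with a given matrix $Q$ if and only if $Q$ is a KYP solution and $\ker Q\subset\ker A\cap\ker C$. A regular pH system is positive real.
\end{theorem}

The first statement does not need regularity. The kernel condition says that $A$ and $C$ have the right factor $Q$, which provides $J,R,G,P$, and the last matrix in Definition~\ref{def:ph} is then $\frac12\cW(Q)$.

\begin{theorem}[{\cite[Section 2.7 and Chapter 5]{AV}}]\label{classical}
(a) A real rational square matrix $\cT$ is positive real if and only if it has no pole in $\C_+$, $\Phi(i\omega)\geq0$ whenever $\omega\in\R$ and $i\omega$ is not a pole of $\cT$, and all poles on $i\R\cup\{\infty\}$ are simple with residue $\geq0$. The residue at infinity is $\lim_{s\to\infty}\cT(s)/s$.

(b) A controllable, observable, positive real system with $E=I$ has a KYP solution $X>0$.
\end{theorem}

We also need three lemmas from linear algebra. They are standard in substance, and we prove them in the forms in which they will be used.

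\begin{lemma}\label{elem}
(a) Let $F,G$ be real or complex matrices of the same size. There is $Z>0$, over the same field, with $ZF=G$ if and only if $G^HF\geq0$ and $\rank G^HF=\rank F=\rank G$.

(b) Let $\Psi\geq0$ be a real $k\times k$ matrix and let $f,g:\R^k\to\C$ be linear, with $g=0$ on $\ker\Psi$. For small $\eps>0$ the quadratic form
\[
z^T\Psi z+\eps\big(|f(z)|^2+\re(\overline{f(z)}g(z))\big)
\]
is positive semidefinite, and its kernel is $\ker\Psi\cap\ker f$.
\end{lemma}
\begin{proof}
(a) Necessity is clear. Conversely, $\Gamma=G^HF=F^HG$ has the same kernel as $F$ and as $G$. After restricting to a complement of this kernel we may assume $\Gamma>0$. Let $\Pi$ be the orthogonal projector onto $(\im F)^\perp$ and put $Z=G\Gamma^{-1}G^H+\Pi\geq0$. Then $ZF=G$. If $Zx=0$, then $x=Fc$ and $\Gamma c=G^Hx=0$, so $x=0$.

(b) We have $|f|^2+\re(\bar fg)\geq\frac12(|f|^2-|g|^2)$ and $|g(z)|^2\leq c\,z^T\Psi z$ for some $c>0$. For $\eps c\leq1$ the form is therefore at least $\frac12z^T\Psi z+\frac\eps2|f(z)|^2$. It vanishes on $\ker\Psi\cap\ker f$.
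\end{proof}

The next statement is the sufficiency part of the nonstrict projection lemma of Meijer et al.\ \cite{Mei}.

\begin{lemma}\label{proj}
Let $\Psi=\Psi^T$, $F$, $G$ be real matrices with the same number of columns. Suppose that $z^T\Psi z\geq0$ on $\ker F$ and on $\ker G$, and that $\Psi z=0$ whenever $z\in\ker F\cap\ker G$ and $z^T\Psi z=0$. Then there is a matrix $L$ with $z^T\Psi z+2(Fz)^TL\,Gz\geq0$ for all $z$.
\end{lemma}
\begin{proof}
Write the space as $\cZ_0\oplus\cZ_1\oplus\cZ_2\oplus\cZ_3$ with $\ker F=\cZ_0\oplus\cZ_1$ and $\ker G=\cZ_0\oplus\cZ_2$, and partition $\Psi=[\Psi_{jk}]$ accordingly. By assumption $\ker\Psi_{00}\subset\ker\Psi_{j0}$, so $\im\Psi_{0j}\subset\im\Psi_{00}$. Adding elements of $\cZ_0$ to the basis vectors of the other summands, we can arrange that $\Psi_{0j}=0$ for $j=1,2,3$. The blocks $\Psi_{00},\Psi_{11},\Psi_{22}$ are positive semidefinite. Now $(z_2,z_3)$ is a linear function of $Fz$, and $(z_1,z_3)$ is a linear function of $Gz$. Thus $(Fz)^TL\,Gz$ can be any bilinear form in these two pairs. Choose it to cancel the terms containing $\Psi_{12},\Psi_{13},\Psi_{23},\Psi_{33}$.
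\end{proof}

The last lemma uses the substitution argument of Roth \cite{Roth}.

\begin{lemma}\label{sylv}
Let $F,G\in\R^{p\times k}$, $\Lambda\in\R^{q\times q}$ and $L\in\R^{q\times k}$. Suppose that $\rank(\lambda F-G)$ equals the rank of $sF-G$ over $\R(s)$ for every eigenvalue $\lambda$ of $\Lambda$. Suppose also that $(sI-\Lambda)^{-1}L\xi(s)$ is a polynomial for every $\xi\in\R[s]^k$ with $(sF-G)\xi=0$. Then $L=\Lambda YF-YG$ for some real matrix $Y$.
\end{lemma}
\begin{proof}
Take a Smith form $sF-G=U(s)\diag(\Delta(s),0)V(s)$, with $U,V$ unimodular and $\det\Delta\not\equiv0$, and partition $LV^{-1}=\mat{L_1&L_2}$ accordingly. The second assumption gives $L_2=(sI-\Lambda)N_2$ with $N_2$ polynomial. By the first, $a\det(sI-\Lambda)+b\det\Delta=1$ for some $a,b\in\R[s]$. Multiplying by $L_1$ and using adjugates, we get $L_1=(sI-\Lambda)N_1+N_0\Delta$ with $N_0,N_1$ polynomial. Hence
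\[
L=(sI-\Lambda)N(s)+\Big(\sum_js^jY_j\Big)(sF-G)
\]
with $N$ polynomial and $Y_j$ constant. The map $\sum s^jM_j\mapsto\sum\Lambda^jM_j$ fixes $L$ and annihilates the first term on the right. It sends the second to $\Lambda YF-YG$, where $Y=\sum\Lambda^jY_j$.
\end{proof}

\section{Solution of Problem 1}\label{S3}
For a regular system \eqref{sys} we consider six conditions. The first three are the following.
\begin{itemize}
\item[(C1)] $D+D^T\geq0$.
\item[(C2)] For every $u\in\ker(D+D^T)$, we have $Bu\in\im E$ if and only if $C^Tu\in\im E^T$.
\item[(C3)] The pencil $sE-A$ has no eigenvalue in $\C_+$, its eigenvalues on $i\R$ (including zero) are semisimple, and its index is at most two.
\end{itemize}
Condition (C3) says that $\cR$ has no pole in $\C_+$ and at most simple poles on $i\R\cup\{\infty\}$. When it holds, we can form the residues
\[
R_\lambda=\lim_{s\to\lambda}(s-\lambda)\cR(s)\quad(\lambda\in i\R),\qquad R_\infty=\lim_{s\to\infty}\cR(s)/s .
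\]
Let the columns of $U_0$ be a basis of
\[
\cU=\{u\in\ker(D+D^T)\ :\ Bu\in\im E,\ C^Tu\in\im E^T\}.
\]
Choose any $B_U,C_U$ with $EB_U=BU_0$ and $C_UE=U_0^TC$, and set
\[
B_\infty=\mat{B&AB_U},\qquad C_\infty=\mat{C\\-C_UA}.
\]
The remaining conditions are these.
\begin{itemize}
\item[(C4)] $\rank CR_\lambda B=\rank R_\lambda B=\rank CR_\lambda$ for every eigenvalue $\lambda\in i\R$.
\item[(C5)] $C_\infty R_\infty B_\infty\geq0$ and $\rank C_\infty R_\infty B_\infty=\rank R_\infty B_\infty=\rank C_\infty R_\infty$.
\item[(C6)] If $v\in\R[s]^m$ and $\Phi v=0$, then $\cR(s)Bv(s)$ and $\cR(s)^TC^Tv(-s)$ have no pole in $\C_-$.
\end{itemize}
It is enough to test (C6) on a module basis of the polynomial kernel of $\Phi$, which has at most $m$ elements. The condition is void if $\det\Phi\not\equiv0$, and Remark~\ref{rem:even} replaces it by a test on constant matrices. It is a two-sided state space counterpart of the third condition in Hughes' definition of a positive-real pair \cite[Definition 7]{Hug}.

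We first treat $E=I$, where (C1), (C2) and (C5) hold for every positive real system. Splitting off the imaginary eigenvalues and then passing to the Kalman decomposition follows \cite{BMX}. In place of Riccati equations we use a KYP matrix of maximal rank.

\begin{lemma}\label{hurwitz}
Consider a positive real system with $E=I$ and all eigenvalues of $A$ in $\C_-$. If {\rm(C6)} holds, then there is a KYP solution $X>0$.
\end{lemma}
\begin{proof}
By the Kalman decomposition we may assume that
\begin{equation}\label{kalman}
A=\mat{A_a&A_{ab}&A_{ac}\\0&A_b&A_{bc}\\0&0&A_c},\qquad B=\mat{B_a\\B_b\\0},\qquad C=\mat{0&C_b&C_c},
\end{equation}
where $(I,A_b,B_b,C_b,D)$ is controllable and observable and has transfer function $\cT$. Denote its KYP matrix by $\cW_b$.

Step 1: By Theorem~\ref{classical}(b) there are matrices $X_b>0$ with $\cW_b(X_b)\geq0$. Choose one for which $\rank\cW_b(X_b)$ is maximal, and change the coordinate $x_b$ so that $X_b=I$. Let the columns of $K=\mat{F\\K_u}$ be a basis of $\ker\cW_b(I)$, and put $G=A_bF+B_bK_u$. We claim that
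\begin{equation}\label{const}
\rank(\lambda F-G)=\rank\mat{F&G}\qquad\text{for all }\lambda\notin i\R .
\end{equation}
Let $\lambda\notin i\R$ and $w^H(\lambda F-G)=0$. For real $z=(x_b,u)$ put
\[
f(z)=w^Hx_b,\qquad g(z)=\frac{w^H(A_bx_b+B_bu-\lambda x_b)}{\re\lambda},
\qquad X_\eps=I-\frac{\eps}{2\re\lambda}\re(ww^H).
\]
Then $g=0$ on $\ker\cW_b(I)$, and \eqref{form} gives
\[
z^T\cW_b(X_\eps)z=z^T\cW_b(I)z+\eps\big(|f(z)|^2+\re(\overline{f(z)}g(z))\big).
\]
For small $\eps>0$ we have $X_\eps>0$. By Lemma~\ref{elem}(b) and the maximality of the rank, $f=0$ on $\ker\cW_b(I)$. Thus $w^HF=0$, and then $w^HG=0$. This proves \eqref{const}.

Step 2: Put $L=\mat{A_{ab}&B_a}K$. Let $\xi$ be a polynomial vector with $(sF-G)\xi=0$, and put $v=K_u\xi$. Then $F\xi=(sI-A_b)^{-1}B_bv$. Since $\cW_b(I)K\xi=0$, identity \eqref{popov} gives $\Phi v=0$. The first block of $\cR(s)Bv(s)$ is $(sI-A_a)^{-1}L\xi(s)$. Its finite poles can only lie in $\C_-$, so by (C6) it is a polynomial. By \eqref{const} and Lemma~\ref{sylv} we have $L=A_aYF-YG$ for some $Y$.

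Take $x_a+Yx_b$ as the new first coordinate. This preserves the form \eqref{kalman}, changes only $A_{ab},A_{ac},B_a$, and replaces $L$ by $L-A_aYF+YG$. Hence we may assume
\begin{equation}\label{decA}
\mat{A_{ab}&B_a}K=0 .
\end{equation}

Step 3: The dual system $(I,A^T,-C^T,-B^T,D^T)$ has Popov function $\Phi(-s)$ and satisfies (C6). With the blocks in reverse order it has the form \eqref{kalman}. Its middle part has the same KYP matrix $\cW_b(I)$, and hence the same $K$. The first block row of $\cW_b(I)K=0$ reads $A_b^TF-C_b^TK_u=-G$. So the pencil that belongs to the dual system is $sF+G$, which also has constant rank off $i\R$. Therefore Step 2 applies to the dual system. It changes only $A_{bc},A_{ac},C_c$, so it preserves \eqref{decA}, and it yields
\begin{equation}\label{decC}
\mat{A_{bc}^T&-C_c^T}K=0 .
\end{equation}

Step 4: Write $\cW_b(I)=\Gamma^T\Gamma$. By \eqref{decA} and \eqref{decC} there are $L_a,L_c$ with $\mat{A_{ab}&B_a}=L_a\Gamma$ and $\mat{A_{bc}^T&-C_c^T}=L_c\Gamma$. For $j=a,c$ let $P_j>0$ solve $A_j^TP_j+P_jA_j=-I$. Put $X=\diag(\eps^2P_a,I,\eps^{-2}P_c)$. In terms of $a=\eps x_a$, $c=x_c/\eps$ and $\eta=\Gamma\mat{x_b\\u}$, the form \eqref{form} equals
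\[
\|\eta\|^2+\|a\|^2+\|c\|^2-2\eps\,a^TP_aL_a\eta-2\eps\,c^TL_c\eta-2\eps^2a^TP_aA_{ac}c .
\]
This is nonnegative for small $\eps>0$.
\end{proof}

\begin{lemma}\label{standard}
A positive real system with $E=I$ that satisfies {\rm(C3), (C4)} and {\rm(C6)} has a KYP solution $X>0$.
\end{lemma}
\begin{proof}
By (C3) we may assume $A=\diag(A_0,A_-)$, where $A_0=-A_0^T$ and the spectrum of $A_-$ lies in $\C_-$. Partition $B$ and $C$ accordingly. For each eigenvalue $\lambda$ of $A_0$, let the columns of $V_\lambda$ be an orthonormal basis of the eigenspace. The residue of $\cT$ at $\lambda$ is $(C_0V_\lambda)(V_\lambda^HB_0)\geq0$. By (C4) and Lemma~\ref{elem}(a) there is $Z_\lambda>0$ with $Z_\lambda V_\lambda^HB_0=V_\lambda^HC_0^T$.

The matrix $\sum_\lambda V_\lambda Z_\lambda V_\lambda^H$ is positive definite, commutes with $A_0$, and maps $B_0$ to $C_0^T$. Its entrywise real part $X_0$ has the same properties. So the KYP matrix of $(I,A_0,B_0,C_0,0)$ vanishes at $X_0$, and by \eqref{popov} this subsystem contributes nothing to $\Phi$. Hence $(I,A_-,B_-,C_-,D)$ has Popov function $\Phi$. It is positive real by Theorem~\ref{classical}(a), and it satisfies (C6). Lemma~\ref{hurwitz} gives a KYP solution $X_->0$ for it, and we take $X=\diag(X_0,X_-)$.
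\end{proof}

For singular $E$, a KYP solution can be singular even if $E^TQ$ has the same rank as $E$. The next lemma repairs this. Neither (C2) nor the lemma requires regularity.

\begin{lemma}\label{invert}
Suppose that {\rm(C2)} holds and $\ker E\cap\ker A\cap\ker C=\{0\}$. Let $Q_0$ be a KYP solution such that $H=E^TQ_0$ satisfies $\ker H=\ker E$. Then there is a nonsingular KYP solution $Q$ with $E^TQ=H$.
\end{lemma}
\begin{proof}
Among the KYP solutions with $E^TQ=H$ choose one for which $\rank\cW(Q)$ is maximal. Let $\cK=\ker\cW(Q)$, let $\Pi$ be the orthogonal projector onto $\ker E^T$, and put
\[
\cM=\{(x,\Pi(Ax+Bu))\ :\ (x,u)\in\cK\}\subset\R^n\times\ker E^T .
\]
Let $(l,q)\in\R^n\times\ker E^T$ be orthogonal to $\cM$. Put $f(z)=l^Tx$ and $g(z)=-l^Tx-q^T(Ax+Bu)$, so that $g=0$ on $\cK$. The matrix $Q_\eps=Q+\frac\eps2ql^T$ satisfies $E^TQ_\eps=H$ and
\[
z^T\cW(Q_\eps)z=z^T\cW(Q)z+\eps\big(f(z)^2+f(z)g(z)\big).
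\]
By Lemma~\ref{elem}(b) and maximality, $f=0$ on $\cK$. Hence $q^Tr=0$ for all $(x,r)\in\cM$. As this holds for every $(l,q)$ orthogonal to $\cM$, we conclude that
\begin{equation}\label{product}
(x,r)\in\cM\ \Longrightarrow\ (0,r)\in\cM .
\end{equation}

Now let $Qx_0=0$. Then $Hx_0=0$, so $Ex_0=0$. Also $(x_0,0)\in\cK$, and \eqref{Fx} gives $Q^TAx_0=0$ and $Cx_0=0$. By \eqref{product} there are $u,w$ with $(0,u)\in\cK$ and $Bu=Ax_0+Ew$. It follows that $(D+D^T)u=0$ and
\[
C^Tu=Q^TBu=Q^TEw=E^TQw .
\]
By (C2) we have $Bu\in\im E$, so $Ax_0=Ew'$ for some $w'$. Then $Hw'=Q^TAx_0=0$, which gives $Ax_0=Ew'=0$. Thus $x_0\in\ker E\cap\ker A\cap\ker C=\{0\}$.
\end{proof}

We now need two condensed forms. If (C3) holds, then in Weierstra\ss\ coordinates
\begin{equation}\label{wcf}
E=\mat{I&0&0&0\\0&0&I&0\\0&0&0&0\\0&0&0&0},\quad
A=\mat{A_1&0&0&0\\0&I&0&0\\0&0&I&0\\0&0&0&I},\quad
B=\mat{B_1\\B_2\\B_3\\B_4},\quad C^T=\mat{C_1^T\\C_2^T\\C_3^T\\C_4^T},
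\end{equation}
and
\[
\cT(s)=C_1(sI-A_1)^{-1}B_1+D_1-sC_2B_3,\qquad D_1=D-C_2B_2-C_3B_3-C_4B_4 .
\]
We call $(I,A_1,B_1,C_1,D_1)$ the \emph{proper part} and denote its KYP matrix by $\cW_1$. If the system is positive real, then by Theorem~\ref{classical}(a) we have $-C_2B_3\geq0$, the proper part is positive real with Popov function $\Phi$, and $D_1+D_1^T=\Phi(\infty)\geq0$. In that case (C4) and (C6) mean the same for the system and for its proper part, because the rest of the resolvent is a polynomial.

In \eqref{wcf}, $Bu\in\im E$ means that $B_3u=0$ and $B_4u=0$, while $C^Tu\in\im E^T$ means that $C_2^Tu=0$ and $C_4^Tu=0$. The only nonzero block of $R_\infty$ is $-I$ in position $(2,3)$. The third block row of $B_\infty$ is $F=\mat{B_3&B_2U_0}$, and the second block column of $C_\infty$ is $-G^T$, where $G=\mat{-C_2^T&C_3^TU_0}$. Thus $C_\infty R_\infty B_\infty=G^TF$, $\rank R_\infty B_\infty=\rank F$ and $\rank C_\infty R_\infty=\rank G$. By Lemma~\ref{elem}(a), condition (C5) holds if and only if there is a matrix $Z$ with
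\begin{equation}\label{Z}
Z>0,\qquad ZB_3=-C_2^T,\qquad ZB_2u=C_3^Tu\quad\text{for all }u\in\cU .
\end{equation}
In particular, (C5) does not depend on the choice of $U_0,B_U,C_U$.

The following lemma describes all Hamiltonians that belong to a nonsingular $Q$.

\begin{lemma}\label{ham}
Consider a system of the form \eqref{wcf} that satisfies {\rm(C1)} and {\rm(C2)}. A matrix $H$ equals $E^TQ$ for some nonsingular KYP solution $Q$ if and only if $H=\diag(X,0,Z,0)$, where $X>0$, $\cW_1(X)\geq0$, and $Z$ satisfies \eqref{Z}.
\end{lemma}
\begin{proof}
Let $Q$ be any matrix for which $H=E^TQ$ is symmetric. Then $H=Q^TE$ vanishes on $\ker E$, so its only possibly nonzero blocks are $H_{11}=X$, $H_{13}=H_{31}^T=Y$ and $H_{33}=Z$. For $z=(x,u)$ put
\[
Fz=(x_3+B_3u,\ x_4+B_4u),\qquad Gz=x .
\]
If $Fz=0$, then $Ax+Bu=Ew$, where $w=(w_1,0,w_3,0)$, $w_1=A_1x_1+B_1u$ and $w_3=x_2+B_2u$. Hence $(Qx)^T(Ax+Bu)=x^THw$, and \eqref{form} becomes
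\begin{equation}\label{restr}
z^T\cW(Q)z=\mat{x_1\\u}^T\cW_1(X)\mat{x_1\\u}+2u^TB_3^TY^Tw_1+2\big(u^T(C_2+B_3^TZ)-x_1^TY\big)w_3 .
\end{equation}
The variables $x_1,u,w_3$ are free coordinates on $\ker F$.

Suppose that $Q$ is a nonsingular KYP solution. Then $\ker H=\ker E$, so $X>0$ and $Z>0$. The expression \eqref{restr} is nonnegative and affine in $w_3$, so the coefficient of $w_3$ vanishes for all $x_1,u$. This gives $Y=0$ and $ZB_3=-C_2^T$, and then $\cW_1(X)\geq0$. For $u\in\cU$ we have $Bu=Ew$ with $w=(B_1u,0,B_2u,0)$. By \eqref{Fu}, $C^Tu=Q^TEw=Hw$. The third block of this equation is $C_3^Tu=ZB_2u$.

Conversely, let $X$ and $Z$ be as stated. Define $Q_0x=(Xx_1,Zx_3,0,0)$, so that $E^TQ_0=H$. We apply Lemma~\ref{proj} to $\Psi=\cW(Q_0)$. The form is nonnegative on $\ker F$ by \eqref{restr}, and on $\ker G$ by (C1). Let $z=(0,u)\in\ker F$ and $z^T\Psi z=0$. Then $(D+D^T)u=0$ and $Bu\in\im E$, so $u\in\cU$ by (C2). By \eqref{restr} we also have $(0,u)\in\ker\cW_1(X)$, which gives $XB_1u=C_1^Tu$. With \eqref{Z} we obtain
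\[
Q_0^TBu=(XB_1u,\,0,\,ZB_2u,\,0)=C^Tu ,
\]
and hence $\Psi z=0$. Let $L$ be the matrix given by Lemma~\ref{proj}, and let $Q_1$ be $Q_0$ with its last two block rows replaced by $-L$. Then $E^TQ_1=H$ and $z^T\cW(Q_1)z=z^T\Psi z+2(Fz)^TLx\geq0$. Since $\ker H=\ker E$ and $\ker E\cap\ker A=\{0\}$, Lemma~\ref{invert} completes the proof.
\end{proof}

The second condensed form handles singular $Q$. For a regular system, $E$ is injective on $\ker A$. Hence there are orthogonal matrices $U,V$, with the last block column of $V$ spanning $\ker A\cap\ker C$, such that
\begin{equation}\label{red}
UEV=\mat{\hat E&0\\E_{21}&E_{22}},\quad UAV=\mat{\hat A&0\\A_{21}&0},\quad UB=\mat{\hat B\\ \ast},\quad CV=\mat{\hat C&0},
\end{equation}
where $E_{22}$ is square and nonsingular. The \emph{reduced system} $(\hat E,\hat A,\hat B,\hat C,D)$ is regular and has transfer function $\cT$. The reduction is performed only once.

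\begin{lemma}\label{reduce}
A regular system is pH if and only if its reduced system is pH with a nonsingular matrix $\hat Q$.
\end{lemma}
\begin{proof}
We work in the coordinates \eqref{red} and use Theorem~\ref{cgh}. If $\hat Q$ is a nonsingular KYP solution of the reduced system, then $\diag(\hat Q,0)$ is a KYP solution of the full system, and its kernel is $\ker A\cap\ker C$.

Conversely, let $Q$ be a KYP solution with $\ker Q\subset\ker A\cap\ker C$. Since $H=E^TQ\geq0$, there is $M$ with $H_{21}+H_{22}M=0$. Put $T=\mat{I\\M}$ and write $QT=\mat{\hat Q\\Q'}$. The second block row of $E^TQT=HT$ gives $E_{22}^TQ'=0$, so $Q'=0$. The matrix $\hat Q$ is nonsingular because $\im T$ meets $\ker A\cap\ker C$ only in zero. Moreover $\hat E^T\hat Q=T^THT\geq0$. Finally, the form \eqref{form} of the reduced system with $\hat Q$ at $(\hat x,u)$ equals that of the full system with $Q$ at $(T\hat x,u)$, so it is nonnegative.
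\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let \eqref{sys} be regular and positive real.
\begin{itemize}
\item[(a)] The system is pH with a nonsingular matrix $Q$ if and only if it satisfies {\rm(C1)--(C6)}. The Hamiltonians of these representations are those described in Lemma~\ref{ham}.
\item[(b)] The system is pH, with no restriction on $Q$, if and only if its reduced system satisfies {\rm(C1)--(C6)}.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from (a) and Lemma~\ref{reduce}.

Suppose that (C1)--(C6) hold. By (C3) we may assume the form \eqref{wcf}. Lemma~\ref{standard}, applied to the proper part, gives $X>0$ with $\cW_1(X)\geq0$. Condition (C5) gives a solution $Z$ of \eqref{Z}. By Lemma~\ref{ham} there is a nonsingular KYP solution, and by Theorem~\ref{cgh} the system is pH with this matrix.

Conversely, let $Q$ be a nonsingular KYP solution. Condition (C1) is immediate. From $Q^TE=E^TQ$ we get $Q^T\im E=\im E^T$, so (C2) follows from \eqref{Fu}. This argument does not use regularity.

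The necessity of (C3) is known, cf.\ \cite{MMW}, and can be seen as follows. The Hermitian part of $Q^T(sE-A)$ is at least $(\re s)Q^TE$. If $(sE-A)x=0$ with $s\in\C_+$, then $Q^TEx=0$. Hence $Ex=Ax=0$, and $x=0$ by regularity. So the inverse $\cR(s)Q^{-T}$ is analytic in $\C_+$ and has positive semidefinite Hermitian part there. It is therefore positive real, and Theorem~\ref{classical}(a) gives (C3).

We may now assume \eqref{wcf}. Lemma~\ref{ham} gives \eqref{Z}, and hence (C5). It also gives $X>0$ with $\cW_1(X)\geq0$. To verify (C4) for the proper part, choose its coordinates so that $X=I$. If $A_1x=\lambda x$ with $\lambda\in i\R$, then the Hermitian form of $\cW_1(I)$ vanishes at $(x,0)$. Hence $A_1^Tx=\bar\lambda x$ and $C_1x=B_1^Tx$. The residue $\Pi$ of $(sI-A_1)^{-1}$ at $\lambda$ is therefore the orthogonal projector onto the eigenspace. Moreover $C_1\Pi=(\Pi B_1)^H$ and $C_1\Pi B_1=(\Pi B_1)^H\Pi B_1$. This proves (C4).

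Finally, let $v\in\R[s]^m$ with $\Phi v=0$, and put $x(s)=\cR(s)Bv(s)$ and $z=(x,v)$. By \eqref{popov}, $z(i\omega)^H\cW(Q)z(i\omega)=0$ for all but finitely many real $\omega$. Thus $\cW(Q)z(s)\equiv0$. Since $Ax+Bv=sEx$, the first block row reads $(sE^T+A^T)Qx=C^Tv$, that is,
\begin{equation}\label{graph}
Q\,\cR(s)Bv(s)=-\cR(-s)^TC^Tv(s).
\end{equation}
By (C3), the left side has no pole in $\C_+$ and the right side has none in $\C_-$. So neither side has a pole in $\C_+\cup\C_-$. As $Q$ is nonsingular, (C6) follows.
\end{proof}

\begin{remark}\label{rem:even}
Consider the even pencil
\[
\mathcal L(s)=\mat{0&sE-A&-B\\-sE^T-A^T&0&C^T\\-B^T&C&D+D^T}.
\]
The coefficients of its polynomial null vectors span its minimal reducing subspace, which can be computed by orthogonal staircase transformations \cite{VD}. Let $K_p,K_x,K_u$ be the block rows of a basis matrix of this subspace. In Theorem~\ref{main}, condition (C6) may be replaced by
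\begin{equation}\label{C6r}
\ker K_p=\ker K_x .
\end{equation}
Indeed, the rational null vectors of $\mathcal L$ are the triples $(p,x,v)$ with $\Phi v=0$, $x=\cR(s)Bv$ and $p=-\cR(-s)^TC^Tv$. If $Q$ is a nonsingular KYP solution, then \eqref{graph} gives $K_p=QK_x$, and hence \eqref{C6r}. Conversely, \eqref{C6r} gives constant matrices $M,M'$ with $K_p=MK_x$ and $K_x=M'K_p$. Clearing denominators shows that $p=Mx$ and $x=M'p$ for every rational null vector. So $p$ and $x$ have the same poles, and (C3) implies (C6) as in the proof above.
\end{remark}

The next corollary contains the main theorem of \cite{CM}, which is the case where \eqref{hfin} holds on all of $\C$.

\begin{corollary}\label{corCM}
Let \eqref{sys} be regular and positive real. Suppose that \eqref{hinf} holds and that \eqref{hfin} holds for $\re\lambda\geq0$. Then the system is pH if and only if {\rm(C1)} and {\rm(C6)} hold. If, in addition, $\det\Phi\not\equiv0$ or \eqref{hfin} holds on $\C_-$, then it is pH if and only if $D+D^T\geq0$.
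\end{corollary}
\begin{proof}
By \eqref{hfin} at zero, the system is its own reduced system. We show that (C2)--(C5) hold.

Let $M$ be the leading Laurent coefficient of $\cR$ at a pole $\lambda$ with $\re\lambda\geq0$ or $\lambda=\infty$. Then $\lambda E-A$, respectively $E$, annihilates $M$ from both sides. By the rank assumptions, $\im MB=\im M$ and $C$ is injective on $\im M$. So $M$, $MB$, $CM$ and $CMB$ have the same rank, and $\cT$ has a pole of the same order at $\lambda$. Theorem~\ref{classical}(a) now gives (C3), and (C4) follows as well.

Assume \eqref{wcf}. By \eqref{hinf}, the matrices $\mat{B_3^T&B_4^T}$ and $\mat{C_2&C_4}$ have full column rank. Since $-C_2B_3\geq0$, Lemma~\ref{elem}(a) gives $Z>0$ with $ZB_3=-C_2^T$. Let $(D+D^T)u=0$, and suppose that $Bu\in\im E$ or $C^Tu\in\im E^T$. In both cases $B_3u=0$, $C_2^Tu=0$, and one of $B_4u$, $C_4^Tu$ vanishes. Hence $u^TD_1u=0$, and so $(D_1+D_1^T)u=0$. With $r=C_3^Tu-ZB_2u$ this equation reads
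\[
B_3^Tr+B_4^TC_4^Tu+C_4B_4u=0 .
\]
Since $B_3^T=-C_2Z^{-1}$, the two full rank properties show in either case that $r=0$, $B_4u=0$ and $C_4^Tu=0$. This proves (C2) and \eqref{Z}, and the first claim follows from Theorem~\ref{main}.

If $\det\Phi\not\equiv0$, then (C6) is void. Suppose instead that \eqref{hfin} holds on $\C_-$. Let $v$ be a polynomial vector with $\Phi v=0$, and put $x=\cR Bv$. Then $\cT(s)v(s)=-\cT(-s)^Tv(s)$ is analytic in $\C_-$, and hence so is
\[
\mat{sE-A\\C}x=\mat{Bv\\(\cT-D)v}.
\]
The matrix on the left has full column rank at every point of $\C_-$, so $x$ is analytic there. The same argument for the transposed system, whose Popov function is $\Phi(-s)$, gives the other half of (C6).
\end{proof}

In the following case no controllability or observability is needed at all.

\begin{corollary}
Let \eqref{sys} be regular, positive real and of index at most one, with all finite eigenvalues in $\C_-$ and $\det\Phi\not\equiv0$. Then it is pH if and only if {\rm(C1)} and {\rm(C2)} hold.
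\end{corollary}
\begin{proof}
The matrix $A$ is nonsingular, so the system is its own reduced system. Condition (C3) holds, (C4) and (C6) are void, and (C5) holds because $R_\infty=0$.
\end{proof}

We close the section with examples. The first shows the effect of (C5).

\begin{example}\label{ex:sign}
For $\gamma\in\R$ consider
\[
\dot x_1=-x_1+u,\qquad \dot x_3=x_2+u,\qquad 0=x_3,\qquad y=x_1+\gamma x_3 .
\]
This system has the form \eqref{wcf} with $D=0$, $A$ nonsingular and $\cT(s)=1/(s+1)$. All conditions other than (C5) hold. Here $\cU=\R$, and \eqref{Z} reduces to $Z=\gamma>0$. So the system is pH if and only if $\gamma>0$. In that case $Qx=(x_1,\gamma x_3,-\gamma x_2)$ gives $z^T\cW(Q)z=2x_1^2$. The systems with $\gamma=1$ and $\gamma=-1$ have the same $E,A,B,D$, the same solutions $(x,u,y)$, and the same ranks in \eqref{hinf} and \eqref{hfin}. Only the first is pH.
\end{example}

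\begin{example}\label{ex:alpha}
For $\alpha>0$ let $E=I$ and
\[
A=\mat{-1&0\\0&-\alpha},\quad B=\mat{1&0\\1&-1},\quad C=\mat{1&0\\2&0},\quad D=\mat{0&0\\0&1}.
\]
The transfer function does not depend on $\alpha$, and $\Phi(s)=2g(-s)^Tg(s)$ with $g(s)=\mat{\frac1{s+1}&1}$. The system is positive real and satisfies (C1)--(C5). The polynomial kernel of $\Phi$ is generated by $v(s)=(s+1,-1)$, and
\[
\cR(s)Bv(s)=\Big(1,\frac{s+2}{s+\alpha}\Big),\qquad \cR(s)^TC^Tv(-s)=(-1,0).
\]
Thus the system is pH if and only if $\alpha=2$.
\end{example}

\begin{example}
None of the six conditions can be omitted. Each of the following systems is positive real, has nonsingular $A$, and violates only the condition named. The first two are taken from \cite{CM} and \cite[Example 2.8]{CGH}.
\begin{itemize}
\item[(C1)] $E=\diag(1,0)$, $A=-I$, $B^T=C=\mat{1&1}$, $D=-1$.
\item[(C2)] $E=\diag(1,0)$, $A=\diag(-1,1)$, $B^T=\mat{1&0}$, $C=\mat{1&1}$, $D=0$.
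\item[(C3)] $E=A=D=1$, $B=C=0$. Here $R_\infty=0$ and there is no eigenvalue on $i\R$.
\item[(C4)] $E=I$, $A=\mat{0&1\\-1&0}$, $B^T=\mat{1&0}$, $C=0$, $D=1$.
\item[(C5)] Example~\ref{ex:sign} with $\gamma=-1$.
\item[(C6)] Example~\ref{ex:alpha} with $\alpha=3$.
\end{itemize}
The two parts of Theorem~\ref{main} also differ. The system $\dot x=u$, $y=u$ violates (C4), but it is pH with $Q=0$.
\end{example}

\section{Port-Hamiltonian realizations that keep all states}\label{S4}
We turn to Problem~2. Let $V,W\in\R^{n\times m}$ satisfy $EV=0$ and $E^TW=0$. Subtract the vanishing quantity $W^T(Ax+Bu)$ from the output and take $x-Vu$ as the new state. This gives the system
\begin{equation}\label{strong}
(E,A,\tilde B,\tilde C,\tilde D)=(E,\ A,\ B+AV,\ C-W^TA,\ D+CV-W^TB-W^TAV).
\end{equation}
These are operations of strong equivalence in the sense of \cite{VLK}. The case $V=0$ is used in \cite{CM}, after the uncontrollable and unobservable parts have been removed.

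\begin{theorem}\label{realize}
Let \eqref{sys} be regular and positive real. There are $V,W$ with $EV=0$ and $E^TW=0$ for which \eqref{strong} is pH with a nonsingular matrix $Q$ if and only if {\rm(C3), (C4), (C6)} hold and
\begin{equation}\label{rankinf}
\rank CR_\infty B=\rank R_\infty B=\rank CR_\infty .
\end{equation}
Every system \eqref{strong} has the transfer function $\cT$.
\end{theorem}
\begin{proof}
From $EV=0$ and $W^TE=0$ we get $\cR\tilde B=\cR B-V$ and $\tilde C\cR=C\cR+W^T$, and then $\tilde C\cR\tilde B+\tilde D=\cT$. Hence (C3), (C4), (C6) and \eqref{rankinf} hold for \eqref{strong} if and only if they hold for \eqref{sys}. Their necessity follows from Theorem~\ref{main}(a), because the equation $ZB_3=-C_2^T$ in \eqref{Z} implies \eqref{rankinf}.

For sufficiency assume \eqref{wcf} and take
\begin{equation}\label{VW}
V^T=-\mat{0&B_2^T&0&B_4^T},\qquad W^T=\mat{0&0&C_3&C_4}.
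\end{equation}
Then $\tilde B^T=\mat{B_1^T&0&B_3^T&0}$, $\tilde C=\mat{C_1&C_2&0&0}$ and $\tilde D=D_1$. So the new system satisfies (C1). By $-C_2B_3\geq0$, \eqref{rankinf} and Lemma~\ref{elem}(a), there is $Z>0$ with $ZB_3=-C_2^T$. Thus $\ker B_3=\ker C_2^T$, which gives (C2). The last equation of \eqref{Z} is now $0=0$, so (C5) holds. Theorem~\ref{main}(a) applies.
\end{proof}

For a regular positive real system, the results combine into the following procedure.
\begin{enumerate}
\item Compute the form \eqref{red} and test (C1)--(C6) for the reduced system. The given system is pH exactly when all tests succeed.
\item If it is not pH, test (C3), (C4), (C6) and \eqref{rankinf} for the given system. If they hold, then \eqref{strong} with \eqref{VW} is a pH realization with the same pencil. Otherwise no system \eqref{strong} is pH with nonsingular $Q$, and one can remove states as in \cite{CM}.
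\end{enumerate}

\begin{example}
In Example~\ref{ex:sign}, formula \eqref{VW} gives $V=(0,-1,0)$ and $W=(0,0,\gamma)$. Then $\tilde B=\tilde C^T=(1,0,0)$ and $\tilde D=0$. For every $\gamma$ this realization is pH with $Qx=(x_1,x_3,-x_2)$.
\end{example}

\section{Systems with a singular pencil}\label{S5}
Now let $sE-A$ be any square pencil. There may be no transfer function, but for nonsingular $Q$ the question can be reduced to Theorem~\ref{main}. Put
\[
\cN_r=\ker E\cap\ker A\cap\ker C,\qquad \cN_l=\ker E^T\cap\ker A^T\cap\ker B^T .
\]
If $\dim\cN_r=\dim\cN_l$, then orthogonal transformations bring the system to the form
\begin{equation}\label{core}
\Big(\mat{E'&0\\0&0},\ \mat{A'&0\\0&0},\ \mat{B'\\0},\ \mat{C'&0},\ D\Big),
\end{equation}
where the last block column and block row correspond to $\cN_r$ and $\cN_l$. We call $(E',A',B',C',D)$ the \emph{core}. It satisfies $\ker E'\cap\ker A'\cap\ker C'=\{0\}$.

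Let $(\mathbf E,\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ be the direct sum of two copies of the core. We couple the copies by the lossless feedback $u=v+\tau\cJ y$, where $\tau\in\R$ and $\cJ=\mat{0&I_m\\-I_m&0}$. With $M=(I-\tau\cJ\mathbf D)^{-1}$, the closed loop system is
\[
\Sigma_\tau=(\mathbf E,\ \mathbf A+\tau\mathbf BM\cJ\mathbf C,\ \mathbf BM,\ \mathbf C+\tau\mathbf DM\cJ\mathbf C,\ \mathbf DM).
\]
Call $\tau$ \emph{admissible} if $M$ exists and $\Sigma_\tau$ is regular.

\begin{theorem}\label{singular}
A system \eqref{sys}, regular or not, is pH with a nonsingular matrix $Q$ if and only if $\dim\cN_r=\dim\cN_l$ and there is an admissible $\tau$ for which $\Sigma_\tau$ is positive real and satisfies {\rm(C1)--(C6)}. In that case all but finitely many $\tau$ are admissible, and every admissible $\tau$ has this property.
\end{theorem}
\begin{proof}
Step 1: Let $Q$ be a nonsingular KYP solution. If $x\in\cN_r$ or $Qx\in\cN_l$, then $x^TQ^TAx=0$. By \eqref{Fx} and $E^TQ=Q^TE$, each of the two memberships implies the other. So $Q\cN_r=\cN_l$, and the dimensions agree. In the coordinates \eqref{core}, $Q$ is block lower triangular, and its leading block is a nonsingular KYP solution of the core. Conversely, such a solution $Q'$ of the core gives the solution $\diag(Q',I)$ of \eqref{core}. We may therefore assume that the system is its own core.

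Step 2: Suppose that $M$ exists. The map $(x,v)\mapsto(x,u)$ is invertible and $u^Ty=v^Ty$. By \eqref{form}, the system $\Sigma_\tau$ and the direct sum have the same KYP solutions. If $Q$ is a nonsingular KYP solution of the core, then $\diag(Q,Q)$ is one for the direct sum.

Conversely, let $\mathbf Q$ be a nonsingular KYP solution of the direct sum. Setting the variables of the second copy to zero shows that the leading block $Q_0$ of $\mathbf Q$ is a KYP solution of the core. If $E^TQ_0x=0$, then $(x,0)\in\ker\mathbf Q^T\mathbf E$ by semidefiniteness, so $Ex=0$. Hence $\ker E^TQ_0=\ker E$. As in the proof of Theorem~\ref{main}, the direct sum satisfies (C2), and therefore so does the core. By Lemma~\ref{invert} the core has a nonsingular KYP solution.

By Theorems~\ref{cgh} and~\ref{main}(a), it follows for each admissible $\tau$ that the core is pH with nonsingular $Q$ if and only if $\Sigma_\tau$ is positive real and satisfies (C1)--(C6).

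Step 3: It remains to show that all but finitely many $\tau$ are admissible when the core has a nonsingular KYP solution $Q$. Consider the polynomial
\[
d(\kappa)=\det\mat{E-A&-B\\-\kappa C&I-\kappa D}.
\]
A real null vector $z=(x,u)$ of this matrix at $\kappa=-1$ satisfies $Ax+Bu=Ex$ and $Cx+Du=-u$. Then $0\leq z^T\cW(Q)z=-2\|u\|^2-2x^TQ^TEx$. Hence $u=0$ and $Ex=0$, so $Ax=0$ and $Cx=0$, and thus $x=0$. This shows $d\not\equiv0$. The matrix $M$ exists for all but finitely many $\tau$. Taking a Schur complement and diagonalizing $\cJ$ over $\C$ gives
\[
\det(I-\tau\cJ\mathbf D)\,\det(\mathbf E-\mathbf A-\tau\mathbf BM\cJ\mathbf C)=d(i\tau)\,d(-i\tau),
\]
and the right side has only finitely many zeros.
\end{proof}

\section{Concluding Remarks}\label{S6}
Theorem~\ref{main} decides for every regular positive real descriptor system whether it is port-Hamiltonian. Under complete controllability and complete observability, five of its six conditions hold automatically, and the criterion $D+D^T\geq0$ of Chu and Mehrmann remains. For nonsingular $Q$ we have also determined all Hamiltonians of a regular system, characterized the systems that can be repaired by the transformations \eqref{strong}, and extended the criterion to square singular pencils. Singular pencils combined with singular $Q$ are not covered. The results are statements in exact arithmetic, and a backward error analysis of the rank tests has not been attempted.

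\end{document}
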